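\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{con}{Condition}
\numberwithin{equation}{section}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dto}{\stackrel{d}{\to}}

\title{\bf A short proof of the limiting null distribution of the conditionally studentized test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof that the conditionally studentized test of Liang, Wang, Huang and Zhu is asymptotically standard normal under the null hypothesis. The double sum in the statistic is never expanded. Instead, one identity for a single sum of residuals is applied to each subsample in turn. The proof uses only part of the original conditions, needs no third derivatives, and allows $p^3/n_k\to0$ in place of $p^3\log n_k/n_k\to0$, where $p$ is the number of parameters and $n_1,n_2$ are the subsample sizes. The estimators are the least squares solutions near the true parameter, whose existence and rate are also proved. An example shows that the original statement needs this qualification: its conditions alone do not give a normal limit for global minimizers.
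\end{abstract}

\noindent{\it Keywords:} Conditional studentization; diverging number of parameters; model checking; projection; sample-splitting.

\section{Introduction}\label{sec1}

Let a response $Y$ and a predictor $X\in\mathbb{R}^q$ be modelled by
$$Y=g(\theta,X)+\varepsilon,\qquad \theta\in\Theta\subset\mathbb{R}^p,$$
with $g$ known and $\Theta$ compact. The hypothesis to be checked is
\begin{equation}\label{h0}
H_0:\ E(Y\mid X)=g(\theta_0,X)\ \text{ almost surely, for some }\theta_0\in\Theta .
\end{equation}
Many classical checks, such as those of Bierens (1982) and Zheng (1996), are weighted double sums of residuals. Tan and Zhu (2022) showed that Bierens' test can degenerate when the dimension grows, and repaired it for multi-index models. Liang, Wang, Huang and Zhu (2023), hereafter LWHZ, dispensed with the index structure. They take the two residuals in each term from different subsamples and studentize conditionally on the second subsample. Their main result, Theorem~1 of that paper, says that the resulting statistic has a standard normal limit under $H_0$.

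The original proof imports an asymptotically linear representation of the estimator from Tan and Zhu (2022). It then passes through three corollaries in a separate supplement, for the numerator, the denominator and an idealized statistic. We are not aware of another proof. Our numbering and our description of that argument follow the main text of the arXiv version of LWHZ; the supplement was not available to us.

The present proof rests on three observations.
\begin{enumerate}
\item Summing least squares residuals against a function $\varphi$ is almost the same as summing errors against the part of $\varphi$ orthogonal to the gradient of $g$. In a suitable weighted $L_2$ norm, the discrepancy has a bound that can be integrated over a parameter or applied to a random $\varphi$. Using it twice handles the double sum.
\item The representation of the estimator follows from the Lipschitz property of the gradient and one Gaussian comparison. Higher derivatives, covering numbers and logarithmic factors do not appear.
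\item The conditional variance is an integral of squares of scalar sums. The scalar Berry--Esseen theorem therefore keeps it away from zero, with no spectral analysis of the weight.
\end{enumerate}

Several ingredients have earlier sources. Kim and Ramdas (2024) obtained normal limits for studentized cross U-statistics by conditioning on one subsample, and our last step follows their scheme. Projection of weights off the gradient is used by Escanciano and Goh (2014) and Sant'Anna and Song (2019), and it underlies the statistic of LWHZ. Locating a root from the sign of the score on a sphere is a standard device; see Portnoy (1984) and, for a recent general theory, Gauss and Nagler (2024). Linearization through a uniform bound on score increments is as in He and Shao (2000) and Tan and Zhu (2022). The averaging argument in the third observation is that of Vershynin (2014, Lemma~8.3). What is new here is their combination into a short proof under weaker conditions, and the example on global minimizers.

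Section~\ref{sec2} defines the statistic. Section~\ref{sec3} states the theorem and examines the choice of least squares solution. Section~\ref{sec4} discusses the scope of the result, and Section~\ref{sec5} lists the conditions. All proofs are in the Supplementary Material that closes the paper.

\section{Test statistic construction}\label{sec2}

\subsection{Notation and parameter estimation}

The observations $(X_i,Y_i)$, $i\le n$, are independent and identically distributed. Their law, the model, the dimensions $p,q$ and the weight function $W_n$ may all depend on $n$, while constants such as $C$ do not. We work under $H_0$, so $\varepsilon=Y-g(\theta_0,X)$ satisfies $E(\varepsilon\mid X)=0$. Put $Z=(X,\varepsilon)$, $\dot g=\partial g/\partial\theta$, and
$$d(x)=\dot g(\theta_0,x),\qquad \Sigma=E\{d(X)d(X)^\top\},\qquad \Sigma_\varepsilon=E\{\varepsilon^2d(X)d(X)^\top\}.$$
For a function $\varphi$ we write $\varphi_i=\varphi(X_i)$, and we set $w_{ij}=W_n(X_i,X_j)$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. For numbers $a_1,\dots,a_m$ with mean $\bar a$, let
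$$\|a\|_m^2=\frac1m\sum_{i=1}^m a_i^2,\qquad \sd_m(a)=\|a-\bar a\|_m .$$
Note that $|\sd_m(a)-\sd_m(b)|\le\|a-b\|_m$.

The subsample $\cN_1$ consists of the first $n_1$ observations and $\cN_2$ of the remaining $n_2$. Each of $\cN_1$, $\cN_2$ and the full sample has a least squares criterion $Q(\theta)=\sum_i\{Y_i-g(\theta,X_i)\}^2$. A \emph{root} is a point where the gradient of $Q$ vanishes. The corresponding estimators $\hat\theta_1$, $\hat\theta_2$ and $\hat\theta$ are measurable functions of their own samples. For an observation in $\cN_k$ the residual is $\hat e_i=Y_i-g(\hat\theta_k,X_i)$.

\subsection{The motivation}

For a square integrable function $\varphi$, define
$$A(\varphi)=E\{d(X)\varphi(X)\},\qquad \varphi^\perp(x)=\varphi(x)-d(x)^\top\Sigma^{-1}A(\varphi).$$
Lemma~\ref{L3} will show that, within a sample of size $m$, the sum $m^{-1/2}\sum\hat e_i\varphi_i$ is close to $m^{-1/2}\sum\varepsilon_i\varphi_i^\perp$. A double sum should therefore have its weight projected in both arguments. Applying $\perp$ to the second argument of $W_n$ and then to the first gives
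\begin{align*}
w'_{12}={}&w_{12}-d_2^\top\Sigma^{-1}E(d_2w_{12}\mid X_1)-d_1^\top\Sigma^{-1}E(d_1w_{12}\mid X_2)\\
&+d_1^\top\Sigma^{-1}E(d_1d_2^\top w_{12})\Sigma^{-1}d_2,
\end{align*}
which is the weight $w'_{12}$ of LWHZ. We write $h(Z_1,Z_2)=\varepsilon_1\varepsilon_2w'_{12}$.

\subsection{The test statistic}

Let $\hat d_i=\dot g(\hat\theta,X_i)$ and $\hat\Sigma=n^{-1}\sum_{i=1}^n\hat d_i\hat d_i^\top$, and put
$$f(x)=\frac1{\sqrt{n_2}}\sum_{j>n_1}\hat e_jW_n(x,X_j),\qquad
\hat\beta=\hat\Sigma^{-1}\frac1{n_1}\sum_{i\le n_1}\hat d_if_i .$$
The function $f$ depends on $\cN_2$ only. The quantity $\tilde{\tilde w}_i(\cN_2)$ of LWHZ equals $f_i-\hat d_i^\top\hat\beta$, so their statistic is
\begin{equation}\label{V}
\hat V_n=\frac{n_1^{-1/2}\sum_{i\le n_1}\hat e_if_i}{\sd_{n_1}\{\hat e\,(f-\hat d^\top\hat\beta)\}} .
\end{equation}
We set $\hat V_n=0$ when this expression is undefined.

\section{Asymptotic properties}\label{sec3}

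\subsection{The limiting null distribution}

\begin{Th}\label{T1}
Assume $H_0$ and Conditions \ref{C1}--\ref{C4} of Section~\ref{sec5}, and let $p^3/n_1\to0$ and $p^3/n_2\to0$. There is a constant $c_0>0$ such that the ball $B=\{\theta:\|\theta-\theta_0\|\le c_0/\sqrt p\}$ has the following properties.

(a) With probability tending to one, every minimizer over $B$ of each of the three criteria is an interior point of $B$, and hence a root.

(b) If $\hat\theta_1,\hat\theta_2,\hat\theta$ are roots in $B$ with probability tending to one, then
$$\hat V_n\dto N(0,1).$$
\end{Th}

\begin{remark}\rm
Conditions \ref{C1}--\ref{C4} are contained in Conditions 1--9 of LWHZ, and the growth restriction is weaker than theirs. As in their theorem, there is no restriction on $n_1/n_2$ and no explicit restriction on $q$.
\end{remark}

\begin{remark}\label{R2}\rm
LWHZ define the estimators as global minimizers. Their argument starts from the rate $O_p(\sqrt{p/m})$ for a sample of size $m$, quoted from Tan and Zhu (2022). A global minimizer with this rate lies in the interior of $B$ with probability tending to one, because $p^2/m\to0$. Theorem~\ref{T1} therefore covers every case in which that starting point is valid. We do not assume the rate: Lemma~\ref{L2} proves it for every root in $B$.
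\end{remark}

\subsection{Global minimizers}

The conditions of LWHZ control $g$ near $\theta_0$, but far from $\theta_0$ they ask only for smoothness and uniqueness of the population minimizer. When the model changes with $n$, this is not enough. Read literally for global minimizers, their Theorem~1 is false, so some localization is unavoidable.

\begin{prop}\label{P1}
There is a sequence of models with $p=1$ and $n_1=n_2$ that satisfies $H_0$ and Conditions 1--9 of LWHZ, and for which global minimizers give
$$|\hat V_n|\dto\min(|N|,|N-1|),\qquad N\sim N(0,1).$$
\end{prop}

If $p$ is fixed, then $B$ is a fixed neighbourhood and consistency of the global minimizers suffices. In growing dimension, a quantitative identifiability assumption restores the literal statement.

\begin{prop}\label{P2}
In addition to the assumptions of Theorem~\ref{T1}, suppose that either

(a) $g$ is linear in $\theta$; or

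(b) $\Theta$ is convex with diameter $O(\sqrt p)$, the bounds $|g|\le F$ and $|\dot g_j|\le F$ hold throughout $\Theta$, and for a constant $c>0$,
$$E\{g(\theta,X)-g(\theta_0,X)\}^2\ge c\min(\|\theta-\theta_0\|^2,1),\qquad\theta\in\Theta .$$

Then $\hat V_n\dto N(0,1)$ when the estimators are global minimizers.
\end{prop}

Neither proposition is used in the proof of Theorem~\ref{T1}.

\section{Discussions}\label{sec4}

All approximation errors in passing from $\hat V_n$ to its idealized version are of order $(p^3/n_1)^{1/2}+(p^3/n_2)^{1/2}$. Each is bounded separately in its own subsample size, which is why the split may be arbitrarily unbalanced. We do not claim that the exponent 3 is optimal.

The paper concerns the null limit only. The power statements in Theorem~2 of LWHZ are not addressed. The nondegeneracy assumption in Condition~\ref{C4} is theirs, and it must still be verified for a given weight function.

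\section{Regularity Conditions}\label{sec5}

All constants below are positive and independent of $n$.

\begin{con}\label{C1}
The ball $U=\{\theta:\|\theta-\theta_0\|\le r_0\}$ lies in the interior of $\Theta$. On $U$ the function $g(\cdot,x)$ is differentiable, and for $\theta,\theta'\in U$,
$$\max_{j\le p}|\dot g_j(\theta,x)|\le F(x),\qquad
\|\dot g(\theta,x)-\dot g(\theta',x)\|\le\sqrt p\,L(x)\|\theta-\theta'\| .$$
\end{con}

\begin{con}\label{C2}
$EF^4(X)+EL^4(X)+E\varepsilon^4+Ew_{12}^4\le C$.
\end{con}

\begin{con}\label{C3}
$a\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le b$ and $\lambda_{\max}(\Sigma_\varepsilon)\le b$.
\end{con}

\begin{con}\label{C4}
$Eh^2(Z_1,Z_2)\ge c$ and $Eh^4(Z_1,Z_2)\le C$.
\end{con}

\begin{remark}\rm
In the numbering of LWHZ, Conditions \ref{C1} and \ref{C2} come from their Conditions 1, 2, 6 and 7, with $U$ their neighbourhood $U(\theta^*)$. Condition \ref{C3} is part of their Condition 4, and Condition \ref{C4} is part of their Condition 9. We do not use their Conditions 3, 5 and 8, the last bound in their Condition 9, or the nonnegativity of the weight.
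\end{remark}

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

Beyond elementary probability, we use three textbook facts. Here $\gamma_1,\gamma_2,\dots$ are independent standard normal variables, independent of the data, and all processes are continuous in $t\in T\subset\mathbb{R}^k$.
\begin{itemize}
\item \emph{Symmetrization} (Ledoux and Talagrand, 1991, Chapters 4 and 6):
$$E\sup_t\Big|\sum_i\{\psi(t,Z_i)-E\psi(t,Z)\}\Big|\le\sqrt{2\pi}\,E\sup_t\Big|\sum_i\gamma_i\psi(t,Z_i)\Big| .$$
\item \emph{Sudakov--Fernique} (Vershynin, 2018, Section 7.2): if $G$ and $G'$ are centered Gaussian processes with $E(G_t-G_s)^2\le E(G'_t-G'_s)^2$ for all $s,t$, then $E\sup G_t\le E\sup G'_t$.
\item \emph{Berry--Esseen} (Vershynin, 2018, Section 2.1): for independent copies of a centered variable $H$ with variance $s^2>0$, the distribution function of $\sum_{i\le m}H_i/(s\sqrt m)$ is uniformly within $C_0E|H|^3/(s^3\sqrt m)$ of the standard normal one, where $C_0$ is an absolute constant.
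\end{itemize}

\section{Four lemmas}

Throughout this section the sample has size $m$, the conditions of Section~\ref{sec5} hold, and $\tau=(p^3/m)^{1/2}\to0$. The first lemma is a standard maximal inequality.

\begin{lem}\label{L1}
Let $0\in T\subset\{t\in\mathbb{R}^k:\|t\|\le\delta\}$. Suppose that $\psi(0,z)=0$ and $|\psi(t,z)-\psi(s,z)|\le M(z)\|t-s\|$ for $s,t\in T$. Then
$$E\sup_{t\in T}\Big|\frac1{\sqrt m}\sum_{i}\{\psi(t,Z_i)-E\psi(t,Z)\}\Big|\le6\,\delta\,(k\,EM^2)^{1/2}.$$
\end{lem}

\begin{proof}
Given the data, the increments of $G_t=m^{-1/2}\sum_i\gamma_i\psi(t,Z_i)$ have variances at most those of $G'_t=\|M\|_m\sum_{l\le k}\gamma_lt_l$. Hence $E_\gamma\sup G_t\le\|M\|_m\delta\sqrt k$. Since $G$ is symmetric and $G_0=0$, we have $E_\gamma\sup|G_t|\le2E_\gamma\sup G_t$. Take expectations and symmetrize.
\end{proof}

Define
$$\xi=\frac1{\sqrt m}\sum_i\varepsilon_id_i,\qquad \Sigma_m=\frac1m\sum_id_id_i^\top,\qquad r_i(t)=g(\theta_0+t,X_i)-g(\theta_0,X_i)-d_i^\top t .$$
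Since $\|d\|\le\sqrt p\,F$, second moments give
\begin{equation}\label{basic}
\|\xi\|=O_p(\sqrt p),\qquad\|\Sigma_m-\Sigma\|=O_p(p/\sqrt m).
\end{equation}

\begin{lem}\label{L2}
For a suitable constant $c_0$, with probability tending to one every minimizer of $Q$ over $B$ is interior to $B$. If $\theta_0+\hat t$ is a root in $B$ with probability tending to one, then $\|\hat t\|=O_p(\sqrt{p/m})$ and
$$\eta:=\sqrt p\,\|\hat t\|+\|\sqrt m\,\hat t-\Sigma^{-1}\xi\|+\sqrt m\,\|r(\hat t)\|_m=O_p(\tau).$$
\end{lem}

\begin{proof}
Let $\|t\|\le\min(1,r_0)/\sqrt p$ and $D_i(t)=\dot g(\theta_0+t,X_i)-d_i$. Condition~\ref{C1} gives $\|D_i(t)\|\le\sqrt p\,\|t\|L_i$ and $|r_i(t)|\le\sqrt p\,\|t\|^2L_i$. The score $S(t)=-\nabla Q(\theta_0+t)/(2\sqrt m)$ is
\begin{equation}\label{score}
S(t)=\frac1{\sqrt m}\sum_i(\varepsilon_i-d_i^\top t-r_i)(d_i+D_i)=\xi-\sqrt m\,\Sigma_mt+R_1(t)-R_2(t),
\end{equation}
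where
$$R_1=\frac1{\sqrt m}\sum_i\varepsilon_iD_i,\qquad R_2=\frac1{\sqrt m}\sum_i\{r_id_i+(d_i^\top t+r_i)D_i\}.$$

Let $\Lambda^2=1+\sup_nEL^2$. With probability tending to one, $\|L\|_m\le\Lambda$ and the eigenvalues of $\Sigma_m$ lie in $[a/2,2b]$. On this event the Cauchy--Schwarz inequality and $\sqrt p\,\|t\|\le1$ give
\begin{equation}\label{R2b}
\|R_2(t)\|\le K\sqrt{mp}\,\|t\|^2,\qquad K=2\sqrt{2b}\,\Lambda+\Lambda^2 .
\end{equation}
Fix $c_0=\min\{1,r_0,a/(4K)\}$.

For $\delta\le c_0/\sqrt p$, apply Lemma~\ref{L1} to $\psi((t,v),Z_i)=\varepsilon_iv^\top D_i(t)$ on the set $\|t\|,\|v\|\le\delta$ in $\mathbb{R}^{2p}$. This function has mean zero and Lipschitz constant $\sqrt{2p}\,\delta|\varepsilon_i|L_i$. Dividing the resulting bound by $\delta$ yields
\begin{equation}\label{R1b}
E\sup_{\|t\|\le\delta}\|R_1(t)\|\le Cp\,\delta .
\end{equation}

In particular, $J=\|\xi\|+\sup_{\|t\|\le c_0/\sqrt p}\|R_1(t)\|=O_p(\sqrt p)$. On the event above, \eqref{score} and \eqref{R2b} show that
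$$t^\top S(t)\le\|t\|\big(J-\tfrac a4\sqrt m\,\|t\|\big)\qquad\text{whenever }\theta_0+t\in B .$$
On the boundary of $B$ we have $\sqrt m\,\|t\|=c_0p/\tau$. With probability tending to one, the right side is therefore negative on the whole boundary. Then $Q$ decreases on moving inward, so no minimizer lies on the boundary. At a root, the same inequality gives $\|\hat t\|\le4J/(a\sqrt m)=O_p(\sqrt{p/m})$.

Now use \eqref{R1b} with $\delta$ a large constant multiple of $\sqrt{p/m}$ to get $\|R_1(\hat t)\|=O_p(\tau)$. The terms $R_2(\hat t)$ and $\sqrt m(\Sigma_m-\Sigma)\hat t$ are also $O_p(\tau)$, by \eqref{R2b} and \eqref{basic}. Thus $S(\hat t)=0$ implies $\|\sqrt m\,\Sigma\hat t-\xi\|=O_p(\tau)$. This bounds the middle term of $\eta$. The other two terms are bounded by the rate of $\hat t$ and the bound on $r_i$.
\end{proof}

We measure functions in the weighted norm
$$\|\varphi\|_\omega^2=E\{\omega(X)\varphi^2(X)\},\qquad \omega(x)=1+F^2(x)+E(\varepsilon^2\mid X=x).$$
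Condition~\ref{C2} gives $E\omega^2\le C$. Put $A_m(\varphi)=m^{-1}\sum_id_i\varphi_i$. Then
\begin{equation}\label{norms}
\|A(\varphi)\|^2\le b\|\varphi\|_\omega^2,\qquad
E\|A_m(\varphi)-A(\varphi)\|^2\le\frac pm\|\varphi\|_\omega^2,\qquad
E\{\varepsilon\varphi^\perp(X)\}^2\le C\|\varphi\|_\omega^2 .
\end{equation}
The first bound follows from $\lambda_{\max}(\Sigma)\le b$ and the second from $\|d\|^2\le pF^2$. The third follows from $E(\varepsilon\varphi^\perp)^2\le2\|\varphi\|_\omega^2+2b\|\Sigma^{-1}A(\varphi)\|^2$.

\begin{lem}\label{L3}
Let $\hat e_i$ be the residuals at $\theta_0+\hat t$, and let $\eta$ be as in Lemma~\ref{L2}. For every $\varphi$ with $\|\varphi\|_\omega<\infty$,
$$\Big|\frac1{\sqrt m}\sum_i\hat e_i\varphi_i-\frac1{\sqrt m}\sum_i\varepsilon_i\varphi_i^\perp\Big|\le\eta\,\Gamma(\varphi),$$
where $\Gamma(\varphi)=\sqrt{m/p}\,\|A_m(\varphi)-A(\varphi)\|+\|A(\varphi)\|+\|\varphi\|_m$ satisfies $E\Gamma^2(\varphi)\le C\|\varphi\|_\omega^2$.
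\end{lem}

\begin{proof}
Since $\hat e_i=\varepsilon_i-d_i^\top\hat t-r_i(\hat t)$, the difference of the two sums equals
$$-\sqrt m\,\{A_m(\varphi)-A(\varphi)\}^\top\hat t-A(\varphi)^\top(\sqrt m\,\hat t-\Sigma^{-1}\xi)-\frac1{\sqrt m}\sum_ir_i(\hat t)\varphi_i .$$
Apply the Cauchy--Schwarz inequality to each term, and then use \eqref{norms}.
\end{proof}

The factor $\eta$ does not depend on $\varphi$. This is what allows the lemma to be integrated.

\begin{lem}\label{L4}
Let $P$ be the law of $Z$ and $\mu=Eh^2(Z_1,Z_2)$. Put $\zeta(z)=m^{-1/2}\sum_{j\le m}h(z,Z_j)$ and $\sigma^2=\int\zeta^2\,dP$. For every $\lambda>0$,
$$\Pr(\sigma^2\le\lambda^2\mu/2)\le2\lambda+\frac{4C_0(Eh^4)^{1/2}}{\mu\sqrt m}.$$
\end{lem}

\begin{proof}
Let $s^2(z)=Eh^2(z,Z)$. For almost every $z$, the variable $h(z,Z)$ is centered, and $E|h(z,Z)|^3\le s(z)\{Eh^4(z,Z)\}^{1/2}$. The Berry--Esseen theorem gives
$$s^2(z)\Pr\{|\zeta(z)|\le\lambda s(z)\}\le\lambda s^2(z)+2C_0\{Eh^4(z,Z)/m\}^{1/2},$$
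which is trivial when $s(z)=0$. Hence $I=\int s^2\,1\{|\zeta|\le\lambda s\}\,dP$ satisfies $EI\le\lambda\mu+2C_0(Eh^4/m)^{1/2}$. Integrating the pointwise inequality $s^2\le s^2\,1\{|\zeta|\le\lambda s\}+\zeta^2/\lambda^2$ gives $\mu\le I+\sigma^2/\lambda^2$. So $\sigma^2\le\lambda^2\mu/2$ forces $I\ge\mu/2$, and Markov's inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{T1}}

Part (a) is contained in Lemma~\ref{L2}. For part (b), we repeatedly use the conditional Markov inequality: a nonnegative variable is $O_p(1)$, or $o_p(1)$, whenever its conditional mean given $\cN_2$ is. For $i\le n_1$ put
$$\zeta_i=\frac1{\sqrt{n_2}}\sum_{j>n_1}h(Z_i,Z_j).$$

\medskip\noindent{\it Step 1: the second subsample.}
Write $W_x=W_n(x,\cdot)$, and decompose $f=f_0+u$ with
$$f_0(x)=\frac1{\sqrt{n_2}}\sum_{j>n_1}\varepsilon_jW_x^\perp(X_j).$$
By the definition of $w'$, we have $\varepsilon_if_0^\perp(X_i)=\zeta_i$. Also,
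$$\int\omega(x)\|W_x\|_\omega^2\,dP_X(x)=E\{\omega(X_1)\omega(X_2)w_{12}^2\}\le E\omega^2\,(Ew_{12}^4)^{1/2}\le C .$$
Together with the last bound in \eqref{norms}, this gives $E\|f_0\|_\omega^2\le C$. Lemma~\ref{L3}, applied to $\cN_2$, gives $|u(x)|\le\eta\,\Gamma(W_x)$ with $\eta=o_p(1)$, and the same display gives $E\int\omega(x)\Gamma^2(W_x)\,dP_X(x)\le C$. Therefore
\begin{equation}\label{f}
\|u\|_\omega=o_p(1),\qquad\|f\|_\omega=O_p(1).
\end{equation}
Given $\cN_2$, the differences $\varepsilon_if_i^\perp-\zeta_i=\varepsilon_iu_i^\perp$ are independent and centered. By \eqref{norms}, their conditional variance is at most $C\|u\|_\omega^2$. Hence
\begin{equation}\label{swap}
\frac1{\sqrt{n_1}}\sum_{i\le n_1}(\varepsilon_if_i^\perp-\zeta_i)=o_p(1),\qquad\|\varepsilon f^\perp-\zeta\|_{n_1}=o_p(1).
\end{equation}

\medskip\noindent{\it Step 2: the numerator.}
Apply Lemma~\ref{L3} to $\cN_1$ with $\varphi=f$. Since $f$ is independent of $\cN_1$, we have $E\{\Gamma^2(f)\mid\cN_2\}\le C\|f\|_\omega^2=O_p(1)$. With \eqref{swap}, it follows that
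\begin{equation}\label{num}
\frac1{\sqrt{n_1}}\sum_{i\le n_1}\hat e_if_i=\frac1{\sqrt{n_1}}\sum_{i\le n_1}\zeta_i+o_p(1).
\end{equation}

\medskip\noindent{\it Step 3: the denominator.}
Let $\rho=p/\sqrt{n_1}$, so that $\sqrt p\,\rho\to0$. By Lemma~\ref{L2}, both $\hat\theta_1$ and $\hat\theta$ are within $O_p(\sqrt{p/n_1})$ of $\theta_0$. With probability tending to one, Condition~\ref{C1} then gives
$$|\hat e_i-\varepsilon_i|\le O_p(\rho)F_i\quad(i\le n_1),\qquad
\|\hat d_i-d_i\|\le O_p(\rho)L_i,\quad\|\hat d_i\|\le\sqrt p\,F_i\quad(i\le n),$$
where the $O_p$ factors do not depend on $i$. From the Cauchy--Schwarz inequality, \eqref{basic}, \eqref{norms} and \eqref{f},
\begin{align*}
\|\hat\Sigma-\Sigma\|&\le\|\Sigma_n-\Sigma\|+O_p(\rho)\|\Sigma_n\|^{1/2}\|L\|_n+O_p(\rho^2)\|L\|_n^2=O_p(\rho),\\
\Big\|\frac1{n_1}\sum_{i\le n_1}\hat d_if_i-A(f)\Big\|&\le\|A_{n_1}(f)-A(f)\|+O_p(\rho)\|L\|_{n_1}\|f\|_{n_1}=O_p(\rho).
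\end{align*}
So $\beta=\Sigma^{-1}A(f)$ satisfies $\|\beta\|=O_p(1)$ and $\|\hat\beta-\beta\|=O_p(\rho)$. Since $f_i^\perp=f_i-d_i^\top\beta$,
$$\hat e_i(f_i-\hat d_i^\top\hat\beta)-\varepsilon_if_i^\perp
=(\hat e_i-\varepsilon_i)(f_i-\hat d_i^\top\hat\beta)-\varepsilon_i(\hat d_i-d_i)^\top\hat\beta-\varepsilon_id_i^\top(\hat\beta-\beta).$$
The absolute value of the right side is at most
$$O_p(\sqrt p\,\rho)\big(F_i|f_i|+F_i^2+|\varepsilon_i|L_i+|\varepsilon_i|F_i\big).$$
The bracket has $\|\cdot\|_{n_1}$ norm $O_p(1)$, by \eqref{f} and Condition~\ref{C2}. Combining this with \eqref{swap} gives
\begin{equation}\label{den}
\sd_{n_1}\{\hat e\,(f-\hat d^\top\hat\beta)\}=\sd_{n_1}(\zeta)+o_p(1).
\end{equation}

\medskip\noindent{\it Step 4: the normal limit.}
Given $\cN_2$, the $\zeta_i$ are independent, identically distributed and centered. Let $\sigma^2$ and $\kappa$ be their conditional second and fourth moments. Given $Z_1$, the variable $\zeta_1$ is a normalized sum of centered independent terms. Thus $E\kappa=E\zeta_1^4\le3Eh^4\le C$, and the conditional Chebyshev inequality gives $\sd_{n_1}(\zeta)=\sigma+o_p(1)$. Lemma~\ref{L4}, applied to $\cN_2$, and Condition~\ref{C4} give $1/\sigma=O_p(1)$. By \eqref{num} and \eqref{den},
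$$\hat V_n=\frac{(\sigma\sqrt{n_1})^{-1}\sum_{i\le n_1}\zeta_i+o_p(1)}{1+o_p(1)} .$$
On the event $\sigma>0$, whose probability tends to one, the conditional distribution function of the leading term is uniformly within $C_0\kappa^{3/4}/(\sigma^3\sqrt{n_1})=o_p(1)$ of the standard normal one. Bounded convergence and Slutsky's theorem complete the proof. \qed

\section{Proofs of the propositions}

\begin{proof}[Proof of Proposition \ref{P1}]
Let $m=n_1=n_2$. Take $X$ uniform on $\{-1,1\}$, and $Y=\varepsilon\sim N(0,1)$ independent of $X$. Choose a smooth $\chi:\mathbb{R}\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ on $[\pi-1,\pi+1]$. Set
$$\Theta=[-1,\pi+1],\qquad g(\theta,x)=\sin\theta+m^{-1/2}\chi(\theta)x,\qquad W_n(x,y)=1+xy\ge0 .$$
The risk $1+\sin^2\theta+\chi^2(\theta)/m$ has the unique minimizer $\theta_0=0$. On $U=[-1/2,1/2]$ we have $g=\sin\theta$. Moreover $d\equiv1$, $\Sigma=\Sigma_\varepsilon=Ew_{12}=1$ and $w'_{12}=X_1X_2$. Hence Conditions 1--9 of LWHZ hold.

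For each of the three samples, the inequality $Q(\theta)\le Q(0)$ at a global minimizer gives $\sin\theta=O_p(m^{-1/2})$. With probability tending to one, the minimizer is therefore within $1/2$ of $0$ or of $\pi$. On these two intervals, $\chi$ equals $0$ and $1$ respectively, $\sin\theta$ acts as a free intercept, and $\dot g=\cos\theta$ is nonzero and free of $x$. In particular, the residuals sum to zero in each subsample.

In a given subsample let $N_m=m^{-1/2}\sum_i\varepsilon_i(X_i-\bar X)$ and $v_m=\|X-\bar X\|_m^2$. Then $N_m\dto N$ and $v_m\to1$ in probability. After minimization over the intercept, the criterion is a constant plus $-2\chi N_m+\chi^2v_m$, with $\chi\in\{0,1\}$. Thus $T_k=m^{-1/2}\sum_{\cN_k}\hat e_iX_i=N_m-\chi v_m$ satisfies
$$|T_k|=\min(|N_m|,|N_m-v_m|)\dto\min(|N|,|N-1|).$$
Finally, $f(x)=T_2x$ and $f_i-\hat d_i\hat\beta=T_2(X_i-\bar X)$, where $\bar X$ is the mean over $\cN_1$. Since $T_2\neq0$ with probability tending to one,
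$$|\hat V_n|=|T_1|\big/\sd_m\{\hat e\,(X-\bar X)\},$$
and the denominator tends to one in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P2}]
It suffices to show that, for each sample, the global minimizers are interior to $B$ with probability tending to one. In case (a), $Q$ is strictly convex when $\Sigma_m$ is nonsingular. The root supplied by Lemma~\ref{L2} is then its only minimizer.

In case (b), let $\psi(t,Z)=\{Y-g(\theta_0+t,X)\}^2-\varepsilon^2$. This function has Lipschitz constant $2\sqrt p\,F(|\varepsilon|+2F)$ and mean at least $c\min(\|t\|^2,1)$. Its sample mean at a global minimizer is nonpositive. By Lemma~\ref{L1} and Markov's inequality, the probability that a global minimizer satisfies $\delta/2\le\|t\|\le\delta$ is at most
$$\frac{C\delta p/\sqrt m}{\min(\delta^2,1)}\le\frac{Cp}{\sqrt m}\,(\delta^{-1}+\delta).$$
Sum over $\delta=2^lc_0/\sqrt p$, $l\ge1$, up to twice the diameter of $\Theta$. The total is $O(p^{3/2}/\sqrt m)\to0$.
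\end{proof}

\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}\small

Bierens, H. J. (1982). Consistent model specification tests. {\it J. Econometrics} 20, 105--134.

Escanciano, J. C. and Goh, S. C. (2014). Specification analysis of linear quantile models. {\it J. Econometrics} 178, 495--507.

Gauss, J. and Nagler, T. (2024). Asymptotics for estimating a diverging number of parameters, with and without sparsity. arXiv:2411.17395.

He, X. and Shao, Q.-M. (2000). On parameters of increasing dimensions. {\it J. Multivariate Anal.} 73, 120--135.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. {\it Bernoulli} 30, 683--711.

Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.

Liang, F., Wang, C., Huang, J. and Zhu, L. (2023). The conditionally studentized test for high-dimensional parametric regressions. arXiv:2303.02840. Journal version: A conditionally studentized test for high-dimensional parametric regression via sample splitting, {\it Statistica Sinica}, doi:10.5705/ss.202025.0183.

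Portnoy, S. (1984). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. {\it Ann. Statist.} 12, 1298--1309.

Sant'Anna, P. H. C. and Song, X. (2019). Specification tests for the propensity score. {\it J. Econometrics} 210, 379--404.

Tan, F. and Zhu, L. (2022). Integrated conditional moment test and beyond: when the number of covariates is divergent. {\it Biometrika} 109, 103--122.

Vershynin, R. (2014). Invertibility of symmetric random matrices. {\it Random Structures Algorithms} 44, 135--182.

Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.

Zheng, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. {\it J. Econometrics} 75, 263--289.

\endgroup
\end{document}
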